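# Learning Symmetries from Random Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard guarantee for learning an internal representation asks for $n=O(b)$ tasks, where $b$ is the logarithm of the capacity of the representation space. This paper determines how many tasks are really needed in a *symmetric environment*, one consisting of all Boolean functions on a retina of $d$ pixels that are invariant under an unknown group of pixel permutations.

It is proved that if every image can occur, then the number of random tasks necessary and sufficient to recover the invariant representation of an arbitrary group is $\log_2 d+O(1)$ for even $d$ and $\frac12\log_2 d+O(1)$ for odd $d$. If the set of images may be restricted, the worst case is $2\log_2 d+O(1)$. When every image can occur, the difficulty is confined to images with almost exactly half their pixels on. Whatever the group, a *single* task gives the correct representation of every image whose weight differs from $d/2$ by more than $O(\log d)$.

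These results assume that the tasks are fully observed. It is also shown that with $m=O(a+b/n)$ examples per task, where $a$ is the number of values of the representation, $n=O(\log b)$ tasks ensure good generalisation to novel tasks.

## 1 Introduction

Baxter [3] argued that a good representation cannot be read off from a few tasks, and proved that $O(b)$ tasks are enough. He tested the theory on an environment of translationally invariant Boolean functions. In that experiment the representation error was already very small after one task, which he attributed to the continuity of the network.

The experiment raises a question that the theory does not answer. Replace the translations by any group of permutations of the pixels, and conceal the group from the learner. *How many random invariant functions must be seen before the symmetry is known?*

There are $2^{\Theta(d^2)}$ permutation groups on $d$ pixels [20], so counting representations gives $O(d^2)$ tasks. Chains of such groups have length $O(d)$, and a routine argument then gives $O(d)$. Against this, one might guess that one task is always enough, since almost every Boolean function has no symmetry at all [5]. The truth is logarithmic in $d$, and it is found here up to an additive constant.

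Later bounds for arbitrary environments [1, 2, 17] still depend on the complexity of the representation space, and in the worst environment the error falls only as $1/n$ [2]. Bounds based on task diversity [24] assume that the training tasks are informative. How soon random tasks become informative is the question studied here. Symmetry discovery from one regression problem is treated in [23].

The nearest mathematical work is on permutation groups. The papers [5, 6, 13] ask which groups are the symmetry group of a *well-chosen* function, and [21] lists the primitive groups that have the same orbits on images. For *random* invariant structures, the absence of extra symmetry is known in particular cases, such as the trivial group [5] and Cayley digraphs [18]. The bounds below hold for every group, and the example in section 4 shows that extra symmetry can survive any bounded number of random functions.

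Section 2 sets up the model and section 3 states the results. The lower bounds on exact recovery are proved in section 4. The upper bounds rest on a counting lemma for families of partitions (appendix A) and on a bound for the number of pieces into which an orbit can split (appendix B).

## 2 Mathematical framework

An *image* is a subset $x$ of the retina $\{1,\dots,d\}$, and its *imbalance* is $|d-2|x||$. Inputs are drawn from a fixed measure $\mu$, whose support $X$ is known. A *symmetry* is a subgroup $\Gamma$ of $S_d$ that preserves $X$. Its orbits on $X$ are called *objects*, and their number is written $N(\Gamma)$.

A *task* is a function $\phi\colon X\to\{0,1\}$ that is constant on each object. The environment $Q_\Gamma$ is the uniform measure on tasks, so the objects receive independent fair labels. In the experiment of [3], $d=10$, $\Gamma$ is the group of cyclic shifts, and there are four objects. (The two constant tasks were omitted there. They are kept here.)

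A *representation* is a map $f\colon X\to V$. The output function space $\mathcal G$ consists of all Boolean functions on $V$. The *true loss* of $f$ on a task, and on an environment, is
$$
E^*(f,\phi)=\min_{g\in\mathcal G}\mu\{x: g(f(x))\ne\phi(x)\},\qquad E^*(f,Q)=\mathbb E_{\phi\sim Q}\,E^*(f,\phi).
$$
Say that $f$ is *correct at* $x$ if the images having the same value as $x$ are exactly those in the object $\Gamma x$. If $|V|=N(\Gamma)$, then $f$ has true loss zero if and only if it is correct everywhere.

An *$(n,m)$-sample* is generated by drawing $n$ independent tasks and then $m$ independent labelled images for each. A representation $f$ has *zero empirical loss* if, for every task, some $g\circ f$ fits all its examples. A *complete sample* gives the whole truth table of each of the $n$ tasks. A lower bound for complete samples therefore holds for every $m$. A *learner* is any map, possibly randomised, from samples to representations.

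Given a complete sample, let $\hat\Gamma$ be the group of all pixel permutations that preserve $X$ and leave all $n$ tasks invariant. The *maximal learner* returns the orbit map $\hat f(x)=\hat\Gamma x$, which can be computed in time $2^{O(d)}\mathrm{poly}(n)$ [14]. Since $\Gamma\le\hat\Gamma$, its only possible mistake is to merge objects, and
$$
E^*(\hat f,Q_\Gamma)\le\tfrac12\,\mu\{x:\hat f\text{ is not correct at }x\}.\tag{1}
$$
Any symmetry whose orbit map fits the complete sample is a subgroup of $\hat\Gamma$. Upper bounds on the true loss of $\hat f$ therefore apply to all such orbit maps.

## 3 Conditions for learning a symmetry

### 3.1 Learning when every image occurs

**Theorem 1.** *Let $X$ be the set of all images and let the learner receive a complete sample of $n\ge1$ tasks. Let $0\le s\le d$ with $s\equiv d \pmod 2$, and put $\rho=2^{-n(s+1)}$. Call a representation successful if it is correct at every image of imbalance at least $s$.*

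*(i) For every $\Gamma\le S_d$, the maximal learner is unsuccessful with probability at most*
$$
\min\{(48d)^2,\;2^{10s+16}d\}\,\rho .
$$

*(ii) For every learner there is a $\Gamma\le S_d$ on which it is successful with probability at most*
$$
(1+\rho)^{-\lfloor (d-s)/60\rfloor}.
$$

**Proof.** See appendix A.1 for (i) and section 4 for (ii). $\square$

For fixed $s$ and $d\ge s+60$, the least achievable worst-case probability of failure is thus $\Theta(\min\{1,d\rho\})$. Correctness at *all* images is the case $s=0$ for even $d$ and $s=1$ for odd $d$. So for $d\ge 61$ and $0<\delta\le\frac12$, the number of tasks necessary and sufficient to recover the representation with probability $1-\delta$ is
$$
n=\begin{cases}\log_2(d/\delta)+O(1)& d\text{ even},\\[2pt] \frac12\log_2(d/\delta)+O(1)& d\text{ odd},\end{cases}
$$
where $O(1)$ is bounded by an absolute constant. The parity enters because the objects of imbalance $s$ leave independent evidence in each of $s+1$ weight levels. An odd retina has two middle levels, while an even retina has only one.

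Now take $n=1$. By part (i), with probability at least $1-\delta$ one task makes $\hat f$ correct at every image of imbalance at least
$$
2\log_2(48d)+\log_2(1/\delta).
$$
By (1), the true loss is then $O(\log(d/\delta)/\sqrt d)$ for uniform $\mu$. If instead the pixels are on independently with a fixed probability other than $\frac12$, it is $e^{-\Omega(d)}$ for fixed $\delta$. In these environments a representation learnt from one task is good for novel tasks, whatever the symmetry.

Part (ii) shows that one task cannot reach imbalances below $\log_2d-O(1)$. The factor of two between these two imbalance thresholds is not resolved here, and no attempt has been made to optimise the absolute constants.

### 3.2 Learning from a restricted set of images

Only 40 of the 1024 images occurred in the experiment of [3], so theorem 1 does not apply to it literally. Restricting the images can remove the evidence supplied by other weight levels. The cost is at most a constant factor.

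**Theorem 2.** *Let the learner receive a complete sample of $n\ge 1$ tasks.*

*(i) For every $\mu$ and every symmetry $\Gamma$, the maximal learner is correct on all of $X$ with probability at least $1-(48d)^22^{-n}$, and its expected true loss is at most $24d\,2^{-n}$.*

*(ii) If $X$ is the set of one-pixel images, then for every learner there is a $\Gamma$ on which it is correct on all of $X$ with probability at most $\big(1+\binom d2 2^{-n}\big)^{-1}$.*

**Proof.** See appendix A.2 for (i) and section 4 for (ii). $\square$

The worst case over $X$ and $\Gamma$ is therefore $n=2\log_2d+\log_2(1/\delta)+O(1)$. Up to an additive constant, no symmetry takes more tasks to learn than it takes to tell $d$ pixels apart by random labels, although there may be exponentially many objects.

### 3.3 Learning from $(n,m)$-samples

Complete samples are large. If small true loss is all that is required, a logarithmic number of tasks is compatible with the usual number of examples per task, and no group structure is needed.

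**Theorem 3.** *Let $\mathcal F$ be a finite set of maps $X\to V$, and put $a=|V|$. Let $0<\varepsilon,\delta<1$ and $b=\ln(3|\mathcal F|/\delta)$. Let $Q$ be the law of $g\circ f^*$, where $f^*\in\mathcal F$ is fixed and $g$ is uniform on $\mathcal G$. If*
$$
n\ge 8\ln\frac{48\,b}{\varepsilon^2\delta}\qquad\text{and}\qquad m\ge\frac9\varepsilon\Big(a+\frac bn\Big),
$$
*then with probability at least $1-\delta$, every $f\in\mathcal F$ with zero empirical loss on the $(n,m)$-sample has $E^*(f,Q)\le\varepsilon$.*

**Proof.** See appendix A.3. $\square$

For fixed $\varepsilon$ and $\delta$, the total number of examples is $O(a\log b+b)$, in place of the $O(ab)$ that [3] gives for arbitrary environments. Taking $\mathcal F$ to contain one orbit map for each symmetry with at most $a$ objects gives $n=O(\log d)$. Appendix A.3 also shows that order $\log b$ tasks can be necessary, even for constant $\varepsilon$.

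## 4 Example: a symmetry that is slow to learn

Both lower bounds use the following change of measure.

**Lemma 4.** *Let $\mathcal K$ be a set of symmetries containing $\Gamma$, and suppose that no representation counts as a success for two of them. If a learner succeeds with probability at least $p$ on every $K\in\mathcal K$, then*
$$
p\sum_{K\in\mathcal K}2^{-n(N(\Gamma)-N(K))}\le1 .
$$

**Proof.** The measure $Q_K^n$ is $Q_\Gamma^n$ conditioned on all tasks being $K$-invariant, an event of probability $2^{-n(N(\Gamma)-N(K))}$. So under $Q_\Gamma^n$ the output is a success for $K$ with probability at least $p\,2^{-n(N(\Gamma)-N(K))}$. These events are disjoint. $\square$

Theorem 2(ii) follows by taking $\Gamma$ trivial, and letting $\mathcal K$ consist of $\Gamma$ and the $\binom d2$ groups generated by one transposition.

When every image occurs, a transposition usually merges a great many objects. Theorem 1(ii) calls for a group with linearly many enlargements, each of which merges only $s+1$ pairs of objects.

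### 4.1 A retina of sixty pixels

Only colourings without a repeated colour can distinguish even permutations from odd ones (see [10, Proposition 3.3]). The construction uses this fact at three levels at once.

Take a rooted tree in which the nodes of height $1$, $2$ and $3$ have $2$, $3$ and $10$ children respectively. Its $60$ leaves are the pixels, and $H$ is its automorphism group. An image colours the leaves. The coloured subtrees of height $0$, $1$ and $2$ fall into $2$, $3$ and $\binom53=10$ isomorphism types. So every node has exactly as many children as there are types for them.

Order the children of each node. An element $\sigma\in H$ maps the children of $u$ to those of $\sigma u$ by some permutation. Let $\chi_j(\sigma)\in\mathbb F_2$ be the sum of the parities of these permutations over all $u$ of height $j$. Then $\chi=(\chi_1,\chi_2,\chi_3)$ is a homomorphism.

Consider the exchange of two sibling subtrees by an isomorphism and its inverse. If their parent has height $j$, then $\chi$ maps the exchange to the $j$th unit vector, since the contributions from inside the two subtrees cancel. The stabiliser $H_x$ of an image is generated by the colour-preserving exchanges. Hence $\chi(H_x)$ is spanned by the unit vectors $j$ for which some node of height $j$ has two isomorphic children.

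Call $x$ *$j$-rigid* if no node of height $j$ has two isomorphic children. Every such node then has one child of each type. It follows that the $j$-rigid images form a single orbit. This orbit is closed under complementation, so its images have $30$ pixels on. In a $j$-rigid image all subtrees of height $j$ are isomorphic, so the image is not $j'$-rigid for any $j'>j$. Therefore
$$
\chi(H_x)=\begin{cases}\{z\in\mathbb F_2^3:z_j=0\}&\text{if $x$ is $j$-rigid},\\ \mathbb F_2^3&\text{if $x$ is $j$-rigid for no $j$.}\end{cases}\tag{2}
$$

### 4.2 Proof of theorem 1(ii)

Let $k=\lfloor(d-s)/60\rfloor$, which may be assumed positive. Divide the retina into $k$ trees, $r=(d-s-60k)/2$ pairs, and $s$ loose pixels. Let $K=H^k\times S_2^r\times S_s$. For $\sigma\in K$ with tree components $\sigma_1,\dots,\sigma_k$, and for $1\le l\le k$, define
$$
\theta_l(\sigma)=\sum_{i<l}\chi_1(\sigma_i)+\chi_2(\sigma_l)+\sum_{i>l}\chi_3(\sigma_i)+\#\{\text{pairs swapped by }\sigma\}\pmod 2 .
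$$
The homomorphism $\theta\colon K\to\mathbb F_2^k$ is onto, because of the $\chi_2$ terms. Let $\Gamma$ be its kernel. The $\Gamma$-orbits inside $Kx$ correspond to the cosets of $\theta(K_x)$, and $K$ permutes them by translation.

Suppose that a nonzero $\xi\in\mathbb F_2^k$ is orthogonal to $\theta(K_x)$. On the $i$th tree, $\xi\cdot\theta$ restricts to
$$
\Big(\sum_{l>i}\xi_l\Big)\chi_1+\xi_i\chi_2+\Big(\sum_{l<i}\xi_l\Big)\chi_3 .
$$
The group $K_x$ is the product of the stabilisers in the factors, so by (2) at most one of these three coefficients is nonzero. If $\xi$ had two or more ones, this would fail when $i$ is the position of the second. Hence $\xi$ is a unit vector.

The $l$th unit vector is orthogonal to $\theta(K_x)$ exactly when:

- the trees before $l$ are $1$-rigid, tree $l$ is $2$-rigid, and the trees after $l$ are $3$-rigid; and
- each pair has exactly one pixel on.

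Say that such an image has *type $l$*. No image has two types. The images of type $l$ form $s+1$ orbits of $K$, according to the number of loose pixels that are on, and the orbit with none on has imbalance $s$. Each of these orbits consists of two $\Gamma$-orbits, which $\sigma$ exchanges if and only if $\theta_l(\sigma)=1$. Every $K$-orbit of no type is a single $\Gamma$-orbit.

For $J\subseteq\{1,\dots,k\}$ put $\Gamma_J=\{\sigma\in K:\theta_l(\sigma)=0\text{ for all }l\notin J\}$. Then $N(\Gamma)-N(\Gamma_J)=(s+1)|J|$, and different sets $J$ give different partitions of the images of imbalance $s$. Lemma 4 gives $p\,(1+\rho)^k\le1$. $\square$

Using only the sets with $|J|=1$ gives $p\le 1/(k\rho)$. So at constant confidence the thresholds of section 3.1 stand even if the learner is told the number of objects.

## Appendix A. Proofs of the upper bounds

**Definition.** A *closed family* on a finite set $Y$ is a set $\mathcal L$ of partitions of $Y$ that contains the partition $\mathbf 0$ into singletons and is closed under joins (finest common coarsenings). Its *height* is the largest number of strict steps in a chain. For $\pi\in\mathcal L$, let $c(\pi)$ be $|Y|$ minus the number of blocks of $\pi$.

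The bound in the next lemma does not depend on $|Y|$. The first half of its proof is in the spirit of the sampling lemma of [8]. The second half turns a probability into a count, as Karger's argument does for minimum cuts [12].

**Lemma 5.** *Let $h,M\ge1$ be integers. Let $\mathcal L$ be a closed family of height at most $h$, all of whose blocks have at most $M$ points. Put $R=32h\min\{M,32h\}$. Then*
$$
\sum_{\pi\in\mathcal L,\ \pi\neq\mathbf 0}R^{-c(\pi)}\le1 .
$$

**Proof.** Colour the points of $Y$ independently and uniformly with colours $1,\dots,r$, where $r\ge4$ is even. Let $\pi_t$ be the coarsest member of $\mathcal L$ in which each of the first $t$ colour classes is a union of blocks. It exists by closure under joins. The partitions $\pi_0,\pi_1,\dots,\pi_r$ become successively finer, so they change at most $h$ times.

Let $u_t$ be the number of points of colour greater than $t$ that lie in non-singleton blocks of $\pi_t$. This number does not increase with $t$. Put $u=u_{r/2}$.

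Condition on the first $t<r/2$ colour classes. Each remaining point independently receives colour $t+1$ with probability $p=1/(r-t)\in[1/r,1/2]$. A remaining block of $k\ge2$ points escapes being cut by the new class with probability
$$
p^k+(1-p)^k\le\big(1-2p(1-p)\big)^{k/2}\le e^{-k/(2r)} .
$$
So $\pi_{t+1}\ne\pi_t$ with conditional probability at least $1-e^{-u_t/(2r)}\ge\min\{u_t,2r\}/(4r)$. Summing over $t<r/2$ gives
$$
\mathbb E\min\{u,2r\}\le 8h.\tag{3}
$$

Now condition on the first $r/2$ classes. If $\pi_r$ has a non-singleton block of colour greater than $r/2$, then two remaining points in one block of $\pi_{r/2}$ received the same colour. There are at most $u\min\{u,M\}/2$ such pairs, and each has equal colours with probability $2/r$. So the event has conditional probability at most
$$
\min\{1,\,u^2/r,\,uM/r\}\le\min\{u,2r\}\cdot\min\{r^{-1/2},M/r\}.
$$
The partition $\pi_r$ does not depend on the names of the colours, so the first half of the colours has the same probability as the second of containing such a block. By (3),
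$$
\Pr\{\pi_r\ne\mathbf 0\}\le16h\min\{r^{-1/2},M/r\}.\tag{4}
$$
The same reasoning for one fixed point $y$ gives a bound that is used in A.2:
$$
\Pr\{y\text{ is not a singleton of }\pi_r\}\le2\,\mathbb E\min\{1,2u/r\}\le32h/r.\tag{5}
$$

Take $r=R$, so that the right side of (4) is at most $\frac12$. For $\pi\in\mathcal L$, all blocks of $\pi$ are monochromatic with probability $R^{-c(\pi)}$. Given this, the blocks have independent uniform colours. The members of $\mathcal L$ that coarsen $\pi$ form a closed family on its set of blocks, with the same bounds $h$ and $M$. Applying (4) to that family gives $\Pr\{\pi_R=\pi\}\ge\frac12R^{-c(\pi)}$. Hence $\sum_{\pi\in\mathcal L}R^{-c(\pi)}\le2$, and the term $\pi=\mathbf 0$ equals $1$. $\square$

The lemma is applied as follows. Let $\Gamma\le K_0\le S_d$, and let $Y$ be the set of $\Gamma$-orbits in a $K_0$-invariant set of images. Each $K$ with $\Gamma\le K\le K_0$ groups the members of $Y$ into $K$-orbits, giving a partition $\pi_K$. These partitions form a closed family, since the join of $\pi_K$ and $\pi_{K'}$ is $\pi_{\langle K,K'\rangle}$.

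A strict chain $\pi_{K_1},\pi_{K_2},\dots$ of coarser and coarser partitions gives a strict chain of subgroups $\langle K_1,\dots,K_i\rangle$. Every chain of subgroups of $S_d$ has fewer than $3d/2$ steps [4]. So $h=\lfloor 3d/2\rfloor$ will do, and $R\le48d\min\{M,48d\}$.

Suppose each $\pi$ in the family has an associated event, "$\pi$ survives", of probability at most $\rho^{c(\pi)}$. If $R\rho\le1$, then $\rho^{c}\le R\rho\cdot R^{-c}$ for all $c\ge1$. Lemma 5 and the union bound give
$$
\Pr\{\text{some }\pi\ne\mathbf 0\text{ survives}\}\le48d\min\{M,48d\}\,\rho.\tag{6}
$$
If $R\rho>1$, then (6) is trivial.

### A.1 Proof of theorem 1(i)

Put $t=(d-s)/2$. Let $A_k$ be the space of $\Gamma$-invariant real functions on the images of weight $k$. For each of the $s+1$ weights $t\le k\le d-t$, define
$$
D_k\colon A_k\to A_t,\qquad (D_k\psi)(x)=\sum_{y\supseteq x,\ |y|=k}\psi(y).
$$
The inclusion matrix of $t$-sets against $k$-sets has rank $\binom dt$ whenever $t\le k\le d-t$ [9, 11]. It commutes with pixel permutations, so averaging a preimage over $\Gamma$ shows that $D_k$ is onto.

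Let $Y$ be the set of objects of weight $t$. Say that a partition $\pi$ of $Y$ survives if, for every task $\phi_i$ and every such $k$, the function $D_k\phi_i$ is constant on the blocks of $\pi$. Here $\phi_i$ is restricted to weight $k$.

Since $D_k$ is onto, each of these conditions confines the restriction of $\phi_i$ to a subspace of $A_k$ of codimension $c(\pi)$. In such a subspace some $c(\pi)$ coordinates are determined by the others, so it contains at most a fraction $2^{-c(\pi)}$ of the $0/1$ vectors [19]. The $n(s+1)$ restrictions are independent and uniform. Hence $\pi$ survives with probability at most $\rho^{c(\pi)}$.

The partition $\pi_{\hat\Gamma}$ always survives. If it is $\mathbf 0$, then $\hat\Gamma$ fixes every function in $A_t$. The corresponding maps $A_t\to A_{t'}$ for $t'<t$ are also onto, so $\hat\Gamma$ preserves every object of weight at most $t$. (This step is a theorem of Siemons [22].) By complementation it preserves every object of imbalance at least $s$. So (6), with $K_0=S_d$, bounds the probability of failure by $(48d)^2\rho$.

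For the second bound, let $K_0$ be the group of all permutations that preserve every object of imbalance greater than $2s$. If no such object exists, then $K_0=S_d$. Otherwise apply the bound just proved at the least imbalance $s'>2s$. Since $s'+1\ge2(s+1)$,
$$
\Pr\{\hat\Gamma\not\le K_0\}\le\min\{1,(48d\rho)^2\}\le48d\rho .
$$
By lemma 6 of appendix B, each $K_0$-orbit contains at most $M=2^{10s+10}$ objects. Applying (6) to the groups between $\Gamma$ and $K_0$, the total probability of failure is at most $48d(1+M)\rho\le2^{10s+16}d\rho$. $\square$

### A.2 Proof of theorem 2(i)

Let $Y$ be the set of all objects and let $K_0$ be the stabiliser of $X$. The $n$ labels of an object form a uniform colour out of $r=2^n$. Say that $\pi$ survives if its blocks are monochromatic, which has probability $2^{-nc(\pi)}$. The first claim is then (6).

In the notation of lemma 5, $\pi_{\hat\Gamma}=\pi_r$. For $n\ge2$, (5) shows that $\hat f$ is incorrect at any given image with probability at most $48d\,2^{-n}$, and (1) gives the second claim. For $n=1$ that claim is trivial. $\square$

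### A.3 Proof of theorem 3

Call the fibres of $f^*$ objects, and number them so that their masses satisfy $p_1\ge p_2\ge\cdots$. Two objects are *close* if fewer than $n/4$ of the tasks label them differently. Given the labels of one of them, this has probability at most $q=e^{-n/8}$ by Hoeffding's inequality. By assumption, $q\le\varepsilon^2\delta/(48b)\le1/48$.

Fix $f\in\mathcal F$. Draw $x$ from $\mu$, and draw $x'$ from $\mu$ conditioned on $f(x')=f(x)$. For $j'<j$, let $w_{jj'}$ be the probability that $x$ lies in object $j$ and $x'$ in object $j'$. Let $W$ be the sum of all these numbers. For a task $\phi$, let $D(\phi)$ be their sum over the pairs that $\phi$ labels differently.

If $\eta$ is the mean of $\phi$ on the fibre of $f$ containing $x$, then $D(\phi)=\mathbb E\,\eta(1-\eta)$ and $E^*(f,\phi)=\mathbb E\min\{\eta,1-\eta\}$. Hence
$$
D(\phi)\le E^*(f,\phi)\le2D(\phi),\qquad W/2\le E^*(f,Q)\le W.\tag{7}
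$$
Let $Z_j$ be the sum of $w_{jj'}$ over the $j'<j$ that are close to $j$. Then $0\le Z_j\le p_j$, and
$$
\frac1n\sum_{i=1}^nE^*(f,\phi_i)\ge\frac14\Big(W-\sum_jZ_j\Big).\tag{8}
$$

Put $\tau=\varepsilon/(4b)$. Call an object *heavy* if $p_j>\tau$, and *light* otherwise. For every $f$, the heavy objects contribute to $\sum_jZ_j$ at most the total mass of the heavy objects that are close to another heavy object. This mass does not depend on $f$ and has mean at most $q/\tau$. By Markov's inequality it exceeds $\varepsilon/4$ with probability at most $16bq/\varepsilon^2\le\delta/3$.

For a light object, $Z_j/\tau\in[0,1]$. Given the labels of the earlier objects, the inequality $e^z\le1+2z$ on $[0,1]$ bounds the conditional mean of $e^{Z_j/\tau}$ by $\exp(2q\sum_{j'<j}w_{jj'}/\tau)$. Multiply these bounds and apply Markov's inequality. The light objects then contribute at most $2qW+\varepsilon/4$, except with probability $e^{-b}$. Over all $f\in\mathcal F$ the exceptions have probability at most $\delta/3$.

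Outside these two events, any $f$ with $E^*(f,Q)>\varepsilon$ has $W>\varepsilon$. By (8), its average true loss on the $n$ tasks is at least $\frac14(\frac{23}{24}W-\frac\varepsilon2)>\varepsilon/9$. Given the tasks, such an $f$ with any fixed $g_1,\dots,g_n\in\mathcal G$ fits all the examples with probability at most $e^{-nm\varepsilon/9}\le e^{-na-b}$. There are at most $|\mathcal F|\,2^{na}$ choices, so the union bound contributes at most $\delta/3$ more. $\square$

**Order $\log b$ tasks can be necessary.** Let $d$ be even and let $\mu$ be uniform on the one-pixel images. Let $a=d/2$, and let the fibres of $f^*$ be a uniformly random perfect matching of the pixels, so that $\ln|\mathcal F|\le d\ln d$. Suppose $2^n\le d/8$.

Given a complete sample, the matching is uniform within each class of identically labelled pixels. In a class of size $k$, each of at most $k/2$ disjoint pairs chosen by the learner is matched with probability $1/(k-1)$. So on average at most $2^n$ fibres of the learnt map $f\colon X\to V$ are matched pairs, and their expected mass is at most $\frac14$. Singleton fibres have mass at most $\frac12$.

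In every other fibre, two independent points lie in different objects with probability at least $\frac49$. Hence $\mathbb E[2W]\ge\frac19$, and by (7) every learner has expected true loss at least $\frac1{36}$.

## Appendix B. Splitting of orbits

Let a finite group $K$ act, not necessarily faithfully, on a set $\Omega$ of $d$ points, and let $\Gamma\le K$. For $x\subseteq\Omega$, let $M(x)$ be the number of $\Gamma$-orbits in $Kx$. Call $x$ *split* if $M(x)>1$. The complement of $x$ has the same value of $M$. For $B\subseteq\Omega$ write
$$
e_B(x)=|B|-2|x\cap B|,\qquad e(x)=e_\Omega(x).
$$

**Lemma 6.** *Let $s\ge0$ be an integer. If $|e(x)|\le s$ for every split set $x$, then $M(x)\le2^{5s+10}$ for every $x$.*

**Proof.** Two observations about set stabilisers are used repeatedly.

(a) *If $y$ is not split, then $M(x)$ is at most the number of $\Gamma_y$-orbits in $K_yx$.* Indeed $K=\Gamma K_y$, so every $\Gamma$-orbit in $Kx$ meets $K_yx$.

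(b) *If $K_z\le K_y$ and $K_yz$ contains more than one $\Gamma_y$-orbit, then $z$ is split.* Indeed, if $\kappa z=\gamma z$ with $\kappa\in K_y$ and $\gamma\in\Gamma$, then $\kappa^{-1}\gamma\in K_y$, and so $\gamma\in\Gamma_y$.

The proof is by induction on $d$, for all $s$ at once. If $d\le3s$, then $M(x)\le2^d$ suffices. So assume $d>3s$ and fix a split set $x$.

**Case 1: $K$ is intransitive.** Write $\Omega$ as a disjoint union of nonempty invariant sets $B$ and $B'$.

Suppose first that some subset of $B'$ is split. For every split $y\subseteq B'$, the set $y\cup B$ is also split. The values of $e$ on these two sets are $e_{B'}(y)\pm|B|$, so $|e_{B'}(y)|\le s-|B|$. By induction on $B'$, the orbit $K(x\cap B')$ contains at most $2^{5(s-|B|)+10}$ orbits of $\Gamma$. Choose a representative of each. Every $\Gamma$-orbit in $Kx$ contains a set whose trace on $B'$ is one of these, so
$$
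M(x)\le2^{|B|}\,2^{5(s-|B|)+10}\le2^{5s+10}.
$$

Otherwise $y=x\cap B'$ is not split. If $v\subseteq B$ is split for the pair $(\Gamma_y,K_y)$, then so is $B\setminus v$. By (b), both $y\cup v$ and $y\cup(B\setminus v)$ are split. Thus $|e_{B'}(y)\pm e_B(v)|\le s$, and so $|e_B(v)|\le s$. The induction hypothesis applies to $(\Gamma_y,K_y)$ acting on $B$, and (a) finishes this case.

**Case 2: $K$ is transitive, with a system of blocks of size $k$, where $1<k<d$.** For any set $z$, let $\lambda(z)$ be obtained by complementing $z$ inside each block $B$ with $e_B(z)<0$. The map $\lambda$ commutes with $K$. Put $y=\lambda(x)$.

*Case 2a: $y$ is not split.* Let $U$ be the set of blocks $B$ with $e_B(y)>0$. Then $|U|<d$, and $K_y$ acts on $U$. For $v\subseteq U$, let $y^v$ be obtained by complementing $y$ inside the blocks of $v$. The map $v\mapsto y^v$ is a $K_y$-equivariant injection whose range contains $x$. Since $\lambda(y^v)=y$, the stabiliser of $y^v$ lies in $K_y$.

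Let $U_1,U_2,\dots$ be the orbits of $K_y$ on $U$, and let $w_i\ge1$ be the common value of $e_B(y)$ for $B\in U_i$. Suppose $v\subseteq U$ is split for $(\Gamma_y,K_y)$. Complementation inside any fixed collection of the $U_i$ is an equivariant bijection. So there is a split $v'$ with $e_{U_i}(v')=|e_{U_i}(v)|$ for all $i$. By (b), $y^{v'}$ is split, and hence
$$
s\ge e(y^{v'})=\sum_iw_i\,|e_{U_i}(v)|\ge|e_U(v)| .
$$
The induction hypothesis applies to $(\Gamma_y,K_y)$ acting on $U$, and (a) gives the bound.

If instead $y$ is split, then
$$
\sum_B|e_B(x)|=e(y)\le s.\tag{9}
$$

*Case 2b: (9) holds and $k\le2s$.* Choose a union $C$ of blocks with $2s<|C|\le4s$, and put $z=x\setminus C$. By (9), $e(z)\ge|C|-s>s$, so $z$ is not split. The union $C'$ of the blocks disjoint from $z$ is $K_z$-invariant. By (9) again, $|C'|\le|C|+s\le5s$. Every member of $K_zx$ agrees with $z$ outside $C'$, so (a) gives $M(x)\le2^{5s}$.

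*Case 2c: (9) holds and $k>2s$.* Choose any block $B$ and put $z=x\setminus B$. Then $e(z)\ge k-s>s$, so $z$ is not split. By (9), $B$ is the only block disjoint from $z$, so $K_z$ acts on $B$.

Suppose some $v\subseteq B$ with $|e_B(v)|>s$ is split for $(\Gamma_z,K_z)$. Then $B$ is the only block on which $z\cup v$ has imbalance greater than $s$. So the stabiliser of $z\cup v$ fixes $B$, and therefore lies in $K_z$. By (b), $z\cup v$ is split. The same holds for $z\cup(B\setminus v)$. The values of $e$ on these two sets differ by $2|e_B(v)|>2s$, which is impossible. So the induction hypothesis applies to $(\Gamma_z,K_z)$ acting on $B$, and (a) gives the bound.

**Case 3: $K$ is primitive.** By complementation, assume $e(x)\ge0$. Delete $\lfloor s/2\rfloor+1$ points from $x$, or all its points if it has fewer. The resulting set $y$ is empty or has $e(y)>s$, so it is not split. By (a),
$$
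M(x)\le|K_yx|\le d^{\lfloor s/2\rfloor+1},
$$
which proves the lemma when $d\le1024$.

It remains to show that $d>1024$ is impossible. Put $t=\lfloor d/3\rfloor$. Since $d>3s$, no set of at most $t$ points is split. In particular $\Gamma$ and $K$ have the same orbits on points and on unordered pairs. They therefore preserve the same partitions of $\Omega$, so $\Gamma$ is primitive.

Let $O$ and $O'$ be distinct $\Gamma$-orbits in $Kx$, and let $|y|\le t$. The fraction of members of $O$ that contain $y$ equals the fraction of members of $\Gamma y=Ky$ that are contained in a fixed member of $O$. This depends only on $Kx$, so it is the same for $O'$. Thus the nonzero function
$$
w=\frac{1_O}{|O|}-\frac{1_{O'}}{|O'|}
$$
on $\{0,1\}^d$ is orthogonal to every polynomial of degree at most $t$.

Such a function has at least $2^{t+1}$ points in its support (compare [7, 15]). For otherwise, repeatedly fixing a non-constant coordinate to its minority value would isolate one point of the support in at most $t$ steps. The indicator of the resulting subcube has degree at most $t$ and is not orthogonal to $w$.

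So the permutation group induced by $\Gamma$ has order at least $2^t$. Maróti [16] proved that a primitive group of degree $d$ that does not contain the alternating group has order less than $50\,d^{\sqrt d}$. For $d>1024$,
$$
\log_2\big(50\,d^{\sqrt d}\big)\le\tfrac5{16}d+6<\tfrac d3-1<t .
$$
Hence $\Gamma$ induces the alternating or the symmetric group. It is then transitive on the sets of each size, so $x$ is not split, a contradiction. $\square$
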